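# A Short Derivation of the Generalization and Training Errors in the Singular Cone Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Amari, Park and Ozeki (2001) gave the generalization and training errors of a Gaussian cone model whose true distribution lies at the apex. Their main result concerns the Bayesian predictive distribution, and they omitted its proof because of the amount of calculation.

This paper derives their three theorems from first principles. One change of scale gives both Bayesian errors exactly, for every sample size and for the uniform and Jeffreys priors together. A test point and a training point differ only in the variance of one Gaussian vector, so the predictive density never has to be expanded. The high-dimensional limit follows from the Cauchy–Schwarz inequality and Fatou's lemma. Three constants in the original statements are incorrect as printed, and the theorems are proved with the correct values.

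*Keywords:* Cone model; Singularity; Scale invariance; Bayesian predictive distribution; Training error

## 1. INTRODUCTION

When the true parameter is unidentifiable, the bias of the training error cannot be found by counting parameters. The cone model of Amari, Park and Ozeki (2001), cited below as APO, shows this explicitly. Their Theorem 1 treats the maximum likelihood estimator. Their Theorem 2, which I regard as the main one, treats Bayesian prediction under the uniform prior, and Theorem 3 is its counterpart for the Jeffreys prior. All three are proved here, with the same numbering.

The closest earlier work is Amari, Park and Ozeki (2002; 2006), whose arguments I describe from memory. Those papers obtain the leading terms $1/(2n)$ and $(d+1)/(2n)$ of the Bayesian generalization errors. They write the predictive density as a ratio of marginal likelihoods and use the fact that the normalized sample sum has the same law for $n$ and $n+1$ observations. Both ideas are used below. For the gradient formula and the training error, they expand the predictive density in the added observation and average the resulting terms.

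Watanabe (2010) obtained the first-order form of both errors for general singular models with compact parameter sets. His proof uses resolution of singularities, empirical processes and Gaussian integration by parts. Our identity (5.5) is an exact version, for the cone, of his relation between the two Gibbs errors. For Gaussian means, George, Liang and Xu (2006) expressed predictive risk through expected log marginal densities and differentiated these in the variance, using the identity of Stein (1981). That viewpoint is also adopted here.

Two steps are, to my knowledge, new for this problem. The first is to compute the training error from the same exact formula as the generalization error: reusing an observation merely changes a variance from $n+1$ to $n+3$. This removes the stochastic expansions and the need to bound their remainders. The second is a one-line upper bound that matches Fatou's lower bound as the dimension grows. This avoids an expansion in the dimension. Apart from standard facts of integration and probability, no outside result is used.

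Section 2 defines the errors and section 3 the model. Section 4 treats maximum likelihood, section 5 treats Bayesian prediction, and section 6 concludes. Each correction to APO is stated after the theorem it affects.

## 2. ERRORS OF STATISTICAL ESTIMATION

Let $D=\{x_1,\dots,x_n\}$ be an independent sample from a density $p_o$, and let $x$ be a further independent observation. For an estimated density $\hat p$, put

$$
E_{gen}=E\left[\log\frac{p_o(x)}{\hat p(x)}\right],\qquad
E_{train}=\frac1n\sum_{i=1}^nE\left[\log\frac{p_o(x_i)}{\hat p(x_i)}\right]. \tag{2.1}
$$

The entropy of $p_o$ is left out of both errors, as in the theorems of APO.

We shall use Gaussian integration by parts. If $z$ is a standard normal vector and $f$ is a $C^1$ function such that $f$ and $\nabla f$ have polynomial growth, then

$$
E[z_jf(z)]=E[\partial_jf(z)]. \tag{2.2}
$$

## 3. THE CONE MODEL

Fix $d\ge1$ and $c>0$, and put $\alpha=1/\sqrt{1+c^2}$ and $\beta=c\alpha$. The model consists of the distributions $N(\mu,I)$ on $\mathbb R^{d+2}$ with

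$$
\mu=\xi\,a(\omega),\qquad a(\omega)=(\alpha,\beta\omega), \tag{3.1}
$$

where $\xi\in\mathbb R$ and $\omega$ is a unit vector in $\mathbb R^{d+1}$. Thus

$$
|\mu|^2=\xi^2,\qquad \mu_1=\alpha\xi. \tag{3.2}
$$

The true distribution is the apex, $p_o=N(0,I)$, so that

$$
\frac{p(x|\mu)}{p_o(x)}=\exp\left\{\mu\cdot x-\frac{\xi^2}{2}\right\}. \tag{3.3}
$$

Write $T=\sum_i x_i$ and $z=T/\sqrt n=(z_1,z')$, where $z'\in\mathbb R^{d+1}$. The vector $z$, which APO call $\tilde x$, is standard normal for every $n$.

## 4. ERRORS OF THE MAXIMUM LIKELIHOOD ESTIMATOR

We follow APO and Hartigan (1985) in maximizing first over $\xi$. With $Y=a(\omega)\cdot z$, the log likelihood ratio of $D$ is $\sqrt n\,\xi Y-n\xi^2/2$. Its maximum is $Y^2/2$, attained at $\xi=Y/\sqrt n$. The largest value of $|Y|$ is

$$
Y_*=\alpha|z_1|+\beta|z'|,
$$

attained almost surely at $\omega=\operatorname{sgn}(z_1)z'/|z'|$.

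The divergence from $p_o$ to the fitted density is therefore $\hat\xi^2/2=Y_*^2/(2n)$, and its empirical counterpart is $-Y_*^2/(2n)$. Now $z_1$ and $z'$ are independent, $E|z_1|=\sqrt{2/\pi}$, $E|z'|^2=d+1$, and the mean of the chi distribution is

$$
r_d=E|z'|=\frac{\sqrt2\,\Gamma(d/2+1)}{\Gamma((d+1)/2)}
=\frac{d!!}{(d-1)!!}\left(\sqrt{\frac2\pi}\right)^{(-1)^d}. \tag{4.1}
$$

Expanding $Y_*^2$ proves the following.

**Theorem 1.** For every $n$, the maximum likelihood estimator satisfies

$$
E_{gen}=-E_{train}=\frac{1+2c\sqrt{2/\pi}\;r_d+c^2(d+1)}{2n(1+c^2)}. \tag{4.2}
$$

Since $r_d\le\sqrt{d+1}$, the last term of the numerator dominates in high dimension.

**Corollary 1.** As $d\to\infty$,

$$
E_{gen}=-E_{train}\sim\frac{c^2d}{2n(1+c^2)}. \tag{4.3}
$$

Formula (4.2) agrees with [APO, (4.18)]. The factor $E|z_1|=\sqrt{2/\pi}$ is missing from [APO, (4.19)–(4.20)].

## 5. ERRORS OF THE BAYESIAN PREDICTIVE DISTRIBUTION

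Take the prior $|\xi|^k\,d\xi\,d\omega$, where $k\ge0$ and $d\omega$ is the uniform probability measure on the sphere. The uniform prior is $k=0$ and the Jeffreys prior is $k=d$. For $t>0$ and $y\in\mathbb R^{d+2}$, define

$$
F(t,y)=\frac1{\sqrt{2\pi}}\iint e^{\mu\cdot y-t\xi^2/2}\,|\xi|^k\,d\xi\,d\omega,
\qquad S(y)=\log F(1,y). \tag{5.1}
$$

Completing the square in $\xi$ gives

$$
S(y)=\log\int I_k(a\cdot y)\,e^{(a\cdot y)^2/2}\,d\omega,\qquad
I_k(u)=\frac1{\sqrt{2\pi}}\int|v+u|^ke^{-v^2/2}\,dv. \tag{5.2}
$$

Hence $S$ is APO's function $S_d^U$ when $k=0$, and their $S_d^J$ when $k=d$. The substitution $\xi\mapsto\xi/\sqrt t$ in (5.1) gives the scaling relation

$$
\log F(t,y)=S\!\left(\frac y{\sqrt t}\right)-\frac{k+1}2\log t. \tag{5.3}
$$

We use it twice: once by differentiating at $t=1$, and once by comparing $t=n$ with $t=n+1$.

### 5.1. Consequences of Scaling

Let $\langle\cdot\rangle$ denote the average under the probability measure proportional to the integrand of $F(1,y)$. The Gaussian decay in $\xi$ permits differentiation under the integral, so

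$$
\partial_jS=\langle\mu_j\rangle,\qquad
\partial_i\partial_jS=\langle\mu_i\mu_j\rangle-\langle\mu_i\rangle\langle\mu_j\rangle. \tag{5.4}
$$

Taking the trace in (5.4) gives the first equality below, and differentiating (5.3) at $t=1$ gives the second:

$$
\Delta S+|\nabla S|^2=\langle\xi^2\rangle=y\cdot\nabla S+k+1. \tag{5.5}
$$

Since $y\cdot\nabla S=\langle y\cdot\mu\rangle\le(|y|^2+\langle\xi^2\rangle)/2$, it follows that $\langle\xi^2\rangle\le|y|^2+2(k+1)$. By (5.4), $S$ and its first two derivatives therefore have polynomial growth. This justifies the expectations below and their differentiation.

Put $y=z$. By (2.2), $E[z\cdot\nabla S(z)]=E[\Delta S(z)]$, so the expectation of (5.5) reads

$$
E|\nabla S(z)|^2=k+1. \tag{5.6}
$$

Next, Bayes' formula and (3.3) give $p(x|D)/p_o(x)=F(n+1,T+x)/F(n,T)$. By (5.3), for every $x$,

$$
\log\frac{p_o(x)}{p(x|D)}
=\frac{k+1}2\log\left(1+\frac1n\right)+S(z)-S\!\left(\frac{T+x}{\sqrt{n+1}}\right). \tag{5.7}
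$$

If $x$ is a new observation, $T+x$ is centered normal with covariance $(n+1)I$. The last two terms then cancel in expectation, and

$$
E_{gen}=\frac{k+1}2\log\left(1+\frac1n\right). \tag{5.8}
$$

If $x=x_i$, then $T+x=2x_i+\sum_{j\ne i}x_j$ is centered normal with covariance $(n+3)I$. Hence

$$
E_{gen}-E_{train}=g(s_n)-g(1),\qquad g(s)=E[S(sz)],\quad s_n=\sqrt{\frac{n+3}{n+1}}. \tag{5.9}
$$

The function $g$ is $C^2$ and does not depend on $n$. Moreover, $g'(1)=E[z\cdot\nabla S(z)]=E[\Delta S(z)]$ and $s_n=1+1/n+O(n^{-2})$. Thus, for fixed $c$, $d$ and $k$,

$$
E_{gen}-E_{train}=\frac1nE[\Delta S(z)]+O(n^{-2}). \tag{5.10}
$$

### 5.2. Uniform Prior

**Theorem 2.** For the uniform prior,

$$
E_{gen}=\frac12\log\left(1+\frac1n\right)=\frac1{2n}E|\nabla S_d^U(z)|^2+O(n^{-2}), \tag{5.11}
$$

$$
E_{train}=E_{gen}-\frac1nE[\Delta S_d^U(z)]+O(n^{-2}). \tag{5.12}
$$

The coefficient $E|\nabla S_d^U(z)|^2$ equals $1$ for every $d$, and

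$$
\lim_{d\to\infty}E[\Delta S_d^U(z)]=1+2c^2. \tag{5.13}
$$

*Proof.* Everything except (5.13) is the case $k=0$ of (5.6), (5.8) and (5.10). Evaluate all averages and derivatives at $y=z$. By (5.5), (5.6) and (3.2),

$$
E[\Delta S]=E\langle\xi^2\rangle-1=(1+c^2)E\langle\mu_1^2\rangle-1.
$$

It remains to show that $E\langle\mu_1^2\rangle\to2$.

For the upper bound, (5.6) gives $E[(\partial_1S)^2]\le1$. By (5.4), (2.2) and the Cauchy–Schwarz inequality,

$$
E\langle\mu_1^2\rangle=E[(\partial_1S)^2]+E[z_1\partial_1S]\le2. \tag{5.14}
$$

For the lower bound, put $m=d+1$ and take the coordinates of $z$, for all $d$, from a single sequence of independent standard normal variables. Then $|z'|^2/m\to1$ almost surely. Fix an outcome for which this holds. Under $\langle\cdot\rangle$, the density of $\xi$ is proportional to $e^{\alpha z_1\xi-\xi^2/2}M_d(\xi)$, where

$$
M_d(\xi)=\int e^{\beta\xi\,\omega\cdot z'}d\omega
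=\sum_{j\ge0}\frac1{j!}\left(\frac{\beta^2\xi^2|z'|^2}{2m}\right)^j\prod_{l=0}^{j-1}\frac m{m+2l}. \tag{5.15}
$$

Here we used $\int\omega_1^{2j}d\omega=(2j-1)!!/\prod_{l=0}^{j-1}(m+2l)$, which follows by factoring a standard normal vector into its independent length and direction.

Each product in (5.15) is at most $1$ and tends to $1$. Hence $M_d(\xi)\to e^{\beta^2\xi^2/2}$. Also, for a fixed $b\in(\beta^2,1)$ and all large $d$, we have $M_d(\xi)\le e^{b\xi^2/2}$ for every $\xi$. Dominated convergence, with $u=\alpha\xi$ and $1-\beta^2=\alpha^2$, now gives

$$
\langle\mu_1^2\rangle\longrightarrow
\frac{\int u^2e^{z_1u-u^2/2}\,du}{\int e^{z_1u-u^2/2}\,du}=z_1^2+1.
$$

By Fatou's lemma, $\liminf_d E\langle\mu_1^2\rangle\ge2$. Together with (5.14), this proves (5.13). ∎

Formulas (5.11) and (5.12) are the asymptotic formulas [APO, (5.4) and (5.9)], with their remainders made explicit. The two large-$d$ evaluations in APO need correction.

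* [APO, (5.7)] gives $1+6c^4/d$ as the coefficient of $1/(2n)$. The leading term is right, but the coefficient is exactly $1$. The generalization error does not depend on $d$ at any sample size.
* [APO, (5.10)] gives $1/n$ as the gap between the two errors. The gap does have a limit free of $d$, as claimed there, but its first-order value is $(1+2c^2)/n$. The printed value is correct only for the degenerate cone $c=0$.

*Remark.* Theorem 2 takes $n\to\infty$ before $d\to\infty$, but the order does not matter. For $s\ge1$, evaluate at $y=sz$ and put $K(s)=E[\Delta S]\ge0$ and $q=E|\nabla S|^2$. Then (2.2) and (5.5) give $g'(s)=sK(s)$ and $q=1+(s^2-1)K(s)\ge1$. The argument for (5.14) gives

$$
\alpha^2\{K(s)+1\}\le E\langle\mu_1^2\rangle\le q+\sqrt q/s\le2q.
$$

Hence $K(s)\le(2-\alpha^2)/\{\alpha^2-2(s^2-1)\}$ whenever the denominator is positive. This bound is free of $d$ and tends to $1+2c^2$ as $s\downarrow1$. Since $S$ is convex by (5.4), so is $g$, and

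$$
(s_n-1)K(1)\le g(s_n)-g(1)\le(s_n-1)s_nK(s_n).
$$

Therefore $n(E_{gen}-E_{train})\to1+2c^2$ as $n$ and $d$ tend to infinity in any manner.

### 5.3. Jeffreys Prior

Putting $k=d$ in (5.6), (5.8) and (5.10) proves the last theorem.

**Theorem 3.** For the Jeffreys prior,

$$
E_{gen}=\frac{d+1}2\log\left(1+\frac1n\right)=\frac1{2n}E|\nabla S_d^J(z)|^2+O(n^{-2}), \tag{5.16}
$$

$$
E_{train}=E_{gen}-\frac1nE[\Delta S_d^J(z)]+O(n^{-2}). \tag{5.17}
$$

In particular, the generalization error grows linearly in $d$ for every $n$.

## 6. CONCLUSIONS AND DISCUSSIONS

Both Bayesian theorems come from the scaling relation (5.3). Its derivative gives the gradient formula, and its increment from $n$ to $n+1$ gives the two errors. The uniform and Jeffreys priors differ only in the exponent $k$, so they need only one proof.

The circular shape of the cone enters the Bayesian argument only in (5.13). Section 5.1 holds without change for any probability distribution of unit directions $a$. At the apex of any such cone, the generalization error is determined by $k$ and $n$ alone, whereas the training error can depend on the shape. The exact formulas do rely on Gaussian observations, a homogeneous prior and a true mean at the apex, and nothing is claimed here for perceptrons or mixtures.
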